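# The arcsine law and entrywise maps of the copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extremal copositive matrices of orders 5 and 6 have been classified by writing their normalized entries as $-\cos\phi_{ij}$ with $\phi_{ij}\in[0,\pi]$. We show that these angles obey linear inequalities in every order: if $(-\cos\phi_{ij})$ is copositive with unit diagonal, then $(\phi_{ij}-\frac{\pi}{2})$ is copositive. This follows from a substitute for the Schur product theorem, which also implies that every odd operator monotone function on $(-1,1)$ preserves copositivity when applied entrywise. We then prove two classification theorems of Schoenberg type. We determine the odd $C^1$ vector fields on $(-1,1)$ whose entrywise flows preserve copositivity in all orders. We also show that a function on $\mathbb R$ of subexponential growth preserves copositivity in all orders if and only if it majorizes $\lambda t$ for some $\lambda\ge0$, and that the growth condition cannot be omitted. In particular, every odd Hadamard power with exponent at least 3 fails to preserve copositivity in some order.

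**Keywords:** copositive matrix, entrywise function, minimal zero, Schoenberg theorem, operator monotone function

## 1 Introduction

A real symmetric $n\times n$ matrix is *copositive* if its quadratic form is nonnegative on the orthant $\mathbb R^n_+$. These matrices make up the cone $\mathcal{COP}^n$, whose role in non-convex optimization is surveyed in [5]. The sum of a positive semi-definite matrix and a nonnegative matrix is copositive. Diananda [4] proved that for $n\le4$ there are no other copositive matrices. The additional ones that appear from order 5 on are called *exceptional*.

The exceptional extreme rays were determined for $n=5$ by Hildebrand [11] and for $n=6$ by Afonin, Hildebrand and Dickinson [1], see also [13]. Both classifications rest on a substitution. An extremal matrix with positive diagonal is scaled to unit diagonal. Its entries then lie in $[-1,1]$ by [8], and one writes
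$$A_{ij}=-\cos\phi_{ij},\qquad \phi_{ij}\in[0,\pi].$$
In these coordinates the non-linear copositivity conditions largely disappear, and almost all parameter domains in [1, Section 5] are described by linear relations. However, the linear inequalities on the angles which are known to us concern submatrices that are either positive semi-definite or of small order, see [12] and [1, Lemmas 3.6 and 3.9]. Here we ask what remains of this linearization in arbitrary order.

Since $\phi_{ij}-\frac\pi2=\arcsin A_{ij}$, this is a question about applying a function to the entries of a matrix. For positive semi-definite matrices such questions are answered by the Schur product theorem and the theorem of Schoenberg [19] and Rudin [18], see [2] for later developments. In that setting the arcsine also has a probabilistic meaning, which underlies the rounding method of Goemans and Williamson [7]. These tools need Gram vectors, and an exceptional matrix has none. The linear bijections of $\mathcal{COP}^n$ were determined by Shitov [20], but we know of no counterpart of the Schur–Schoenberg theory for this cone. To our recollection, the question whether odd Hadamard powers preserve copositivity goes back to Hoffman and Pereira [15].

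In this paper we develop such a counterpart. The results are the following.

- If $A$ is copositive, $K$ is positive semi-definite and $K_{ij}A_{ij}<1$ for all $i,j$, then $\bigl(A_{ij}/(1-K_{ij}A_{ij})\bigr)$ is copositive (Theorem 3.2). Hence odd operator monotone functions on $(-1,1)$ preserve copositivity (Theorem 3.4).
- If $(-\cos\phi_{ij})$ is copositive with unit diagonal, then $(\phi_{ij}-\frac\pi2)$ is copositive. We determine its minimal zeros and show that the set of all such angle matrices is star-shaped (Theorem 4.3).
- The entrywise flow of an odd $C^1$ vector field on $(-1,1)$ preserves copositivity in all orders exactly if the field is a power series whose non-linear coefficients are nonnegative (Theorem 5.1).
- A function on $\mathbb R$ of subexponential growth preserves copositivity in all orders exactly if it majorizes $\lambda t$ for some $\lambda\ge0$ (Theorem 5.3). Without the growth condition this is false (Theorem 5.6).

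The positive results come from one observation. A trajectory can leave the copositive cone only at a matrix which has a zero. On the support of that zero the matrix is positive semi-definite, so the Schur product theorem is available there. The invariance principle which turns this into a proof is due to Nagumo [16], and we use it in the manner of Hamilton's maximum principle [9].

Section 2 treats non-exceptional matrices and shows what changes at order 5. Section 3 presents the general method, which is applied to the angles in Section 4. The classification theorems are proved in Section 5. Section 6 lists the questions we have not settled.

### 1.1 Notations

We write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, and PSD for positive semi-definite. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $J=\mathbf 1\mathbf 1^T$. The standard simplex is $\Delta=\{x\in\mathbb R^n_+\mid \mathbf 1^Tx=1\}$, and $\|x\|$ is the Euclidean norm. The principal submatrix of $A$ with index set $I$ is $A_I$. The entrywise product and power are $A\circ B$ and $A^{\circ k}$, and $f[A]=(f(A_{ij}))$.

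A *zero* of a copositive matrix $A$ is a vector $u\in\mathbb R^n_+\setminus\{0\}$ with $u^TAu=0$. Its *support* is $\operatorname{supp}u=\{i\mid u_i>0\}$. A zero is *minimal* if its support does not strictly contain that of another zero.

Let $T\subset\mathbb R$ be an interval. A function $f:T\to\mathbb R$ is a *preserver on $T$* if $f[A]$ is copositive for every copositive matrix $A$, of any order, with entries in $T$. The preservers on $T$ form a convex cone. Increasing entries does not destroy copositivity, so every function which majorizes a preserver is a preserver.

## 2 Low order and non-exceptional matrices

We need two classical results. The first is due to Diananda [4].

**Lemma 2.1.** *If $u$ is a zero of $A\in\mathcal{COP}^n$ and $I=\operatorname{supp}u$, then $A_I$ is PSD.*

*Proof.* Let $v$ vanish outside $I$. For small $\varepsilon>0$ the vectors $u\pm\varepsilon v$ are nonnegative. The values of the quadratic form at these two vectors add up to $2\varepsilon^2v^TAv$. □

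**Theorem 2.2.** [19, 18] *Let $f:(-1,1)\to\mathbb R$. Then $f[P]$ is PSD for all PSD matrices $P$ of all orders with entries in $(-1,1)$ if and only if $f(t)=\sum_{k\ge0}a_kt^k$ on $(-1,1)$ with all $a_k\ge0$.*

For odd functions this gives a necessary condition, which is sufficient on non-exceptional matrices.

**Lemma 2.3.** *Every odd preserver on $(-1,1)$ is a power series with nonnegative coefficients. Conversely, let $f$ be an odd power series with nonnegative coefficients which converges on $(-1,1)$. Then $f[A]$ is copositive for every non-exceptional copositive matrix $A$ with entries in $(-1,1)$.*

*Proof.* Let $f$ be an odd preserver, let $P$ be PSD with entries in $(-1,1)$, and let $x\in\mathbb R^n$. Choose a diagonal matrix $D$ with diagonal entries $\pm1$ such that $Dx\ge0$. Then
$$x^Tf[P]x=(Dx)^Tf[DPD](Dx)\ge0,$$
and Theorem 2.2 applies.

For the converse, write $A=P+N$ with $P$ PSD and $N$ nonnegative. Since $P_{ii}\le A_{ii}<1$, the entries of $P$ lie in $(-1,1)$. The matrix $f[P]$ is PSD, and $f[A]-f[P]$ is nonnegative because $f$ is non-decreasing. □

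By homogeneity, all odd Hadamard powers therefore preserve $\mathcal{COP}^n$ for $n\le4$. Now consider the $5\times5$ circulant matrix $A$ with first row
$$\Bigl(1,\ -\tfrac{\sqrt3}{2},\ \tfrac12,\ \tfrac12,\ -\tfrac{\sqrt3}{2}\Bigr).$$
It is the extremal copositive matrix from [11] and [1, Section 2] with all five angles equal to $\frac\pi6$. We have
$$\mathbf 1^TA^{\circ3}\mathbf 1=\tfrac54\,(5-3\sqrt3)<0.$$
Thus the Hadamard cube fails at order 5, and the condition in Lemma 2.3 is not sufficient in general.

## 3 General method

### 3.1 Invariance under flows

The following lemma is Nagumo's criterion [16] for the copositive cone. We include a proof.

**Lemma 3.1.** *Let $\Omega\subset\mathcal S^n$ be open and let $V:\Omega\to\mathcal S^n$ be locally Lipschitz. Suppose that $u^TV(B)u\ge0$ whenever $B\in\Omega$ is copositive and $u$ is a zero of $B$. Let $A:[0,s_1]\to\Omega$ solve $A'=V(A)$. If $A(0)$ is copositive, then $A(s)$ is copositive for all $s\in[0,s_1]$.*

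*Proof.* The function $m(s)=\min_{x\in\Delta}x^TA(s)x$ is Lipschitz. Let $s$ be an interior point at which it is differentiable, and let $u$ attain the minimum at $s$. The function $u^TA(\cdot)u-m(\cdot)$ is nonnegative and vanishes at $s$. Hence
$$m'(s)=u^TV(A(s))u.$$
By compactness there are $\varepsilon,L>0$ such that for all $s\in[0,s_1]$ and $t\in[0,\varepsilon]$ we have $A(s)+tJ\in\Omega$, and the entries of $V(A(s)+tJ)-V(A(s))$ are at most $Lt$ in absolute value.

Suppose that $m$ takes a negative value. Then there are $a<b$ with $m(a)=0$ and $-\varepsilon\le m<0$ on $(a,b]$. For $s\in(a,b]$ the matrix $B=A(s)-m(s)J$ lies in $\Omega$, is copositive, and has the minimizer $u$ as a zero. Therefore
$$m'(s)\ge u^TV(B)u+Lm(s)\ge Lm(s)$$
almost everywhere on $(a,b]$. It follows that $e^{-Ls}m(s)$ is non-decreasing on $[a,b]$. This contradicts $m(b)<0=m(a)$. □

### 3.2 A substitute for the Schur product theorem

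The entrywise product of a copositive and a PSD matrix need not be copositive, even for $n=2$. The PSD cone nevertheless acts on copositive matrices, by fractional linear maps.

**Theorem 3.2.** *Let $A\in\mathcal{COP}^n$, let $K\in\mathcal S^n$ be PSD, and suppose that $K_{ij}A_{ij}<1$ for all $i,j$. Then*
$$\left(\frac{A_{ij}}{1-K_{ij}A_{ij}}\right)_{i,j}\in\mathcal{COP}^n.$$

*Proof.* Put $V(B)=K\circ B\circ B$. Let $B$ be copositive and let $u$ be a zero of $B$ with support $I$. By Lemma 2.1 and the Schur product theorem, $V(B)_I=K_I\circ B_I\circ B_I$ is PSD. Hence $u^TV(B)u\ge0$.

The matrices $A(s)$ with entries $A_{ij}/(1-sK_{ij}A_{ij})$ are defined for $s\in[0,1]$, and they satisfy $A'(s)=V(A(s))$. The claim follows from Lemma 3.1. □

For $\lambda\in[0,1]$ define
$$h_\lambda(t)=\frac{t}{1-\lambda^2t^2}.$$

**Corollary 3.3.** *If $A$ is copositive and $\lambda|A_{ij}|<1$ for all $i,j$, then $h_\lambda[A]$ is copositive.*

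*Proof.* Apply Theorem 3.2 in order $2n$ to the copositive matrix and the PSD matrix
$$\begin{pmatrix}A&A\\A&A\end{pmatrix},\qquad K=\lambda\begin{pmatrix}J&-J\\-J&J\end{pmatrix}.$$
Evaluating the resulting form at $(x,x)$, where $x\ge0$, gives
$$0\le2\sum_{i,j}x_ix_j\left(\frac{A_{ij}}{1-\lambda A_{ij}}+\frac{A_{ij}}{1+\lambda A_{ij}}\right)=4\,x^Th_\lambda[A]x.\qquad\square$$

### 3.3 Operator monotone functions

By Loewner's theorem [3, Section V.4], the following properties of a function $f:(-1,1)\to\mathbb R$ are equivalent:

- $f$ is operator monotone;
- $f$ has an analytic continuation to the upper half-plane with nonnegative imaginary part;
- $f(t)=f(0)+\int_{[-1,1]}\frac{t}{1-\lambda t}\,d\nu(\lambda)$ for a finite nonnegative measure $\nu$.

If $f$ is odd, then taking the odd part of the last formula yields
$$f(t)=\int_{[0,1]}h_\lambda(t)\,d\mu(\lambda),\qquad |t|<1,\tag{1}$$
where $\mu$ is the image of $\nu$ under $\lambda\mapsto|\lambda|$. Integrating Corollary 3.3 against $\mu$ proves the following result.

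**Theorem 3.4.** *Every odd operator monotone function on $(-1,1)$ is a preserver on $(-1,1)$.* □

## 4 Angles

Let $\Phi^n$ be the set of matrices $\phi\in\mathcal S^n$ with $\phi_{ii}=\pi$ and $\phi_{ij}\in[0,\pi]$ for which $A=(-\cos\phi_{ij})$ is copositive. By [8], every extremal copositive matrix with positive diagonal is a diagonal scaling of such a matrix $A$. Throughout this section we fix $\phi\in\Phi^n$ and put
$$\Theta=\bigl(\phi_{ij}-\tfrac\pi2\bigr)=\arcsin[A].$$

### 4.1 Copositivity

**Lemma 4.1.** *The matrices $\Theta$ and $\sin[\tau\Theta]$, $0\le\tau\le1$, are copositive.*

*Proof.* The sine maps the half-strip $\{w\mid |\operatorname{Re}w|<\frac\pi2,\ \operatorname{Im}w>0\}$ conformally onto the upper half-plane. For $0<\tau\le1$ the map $w\mapsto\tau w$ takes this half-strip into itself. Hence the odd functions $\arcsin t$ and $\sin(\tau\arcsin t)$ are operator monotone on $(-1,1)$. Apply Theorem 3.4 to $rA$ with $0<r<1$, and let $r\to1$. The case $\tau=0$ is trivial. □

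### 4.2 Minimal zeros

**Lemma 4.2.** *Every zero of $\Theta$ is a nonnegative combination of vectors $e_i+e_j$ with $\phi_{ij}=0$.*

*Proof.* Let $\mu$ be the measure in (1) for $f=\arcsin$. Monotone convergence as $t\to1$ shows that $\mu(\{1\})=0$ and that (1) remains valid at $t=\pm1$. Since the arcsine is not a rational function, $\mu$ is not concentrated on a finite set.

Let $x$ be a zero of $\Theta$. The function $R(\lambda)=x^Th_\lambda[A]x$ is rational, and it is nonnegative on $[0,1)$ by Corollary 3.3. Its integral against $\mu$ equals $x^T\Theta x=0$. Thus $R$ has infinitely many roots and vanishes identically. Its Taylor coefficients at $\lambda=0$ give
$$x^TA^{\circ k}x=0\qquad\text{for all odd }k.\tag{2}$$

The case $k=1$ and Lemma 2.1 show that $A_I$ is PSD for $I=\operatorname{supp}x$. Write $A_I$ as the Gram matrix of unit vectors $v_i$, $i\in I$. For a unit vector $v$ let $w(v)$ be the sum of those $x_i$ for which $v_i=v$. Letting $k\to\infty$ in (2), we get
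$$\sum_{\{v,-v\}}\bigl(w(v)-w(-v)\bigr)^2=0.$$
Hence $w(v)=w(-v)$ for every $v$. If this common value is positive, then the part of $x$ belonging to the pair $\{v,-v\}$ equals
$$\sum_{i:\,v_i=v}\ \sum_{j:\,v_j=-v}\frac{x_ix_j}{w(v)}\,(e_i+e_j).$$
All pairs in this sum satisfy $A_{ij}=-1$, that is, $\phi_{ij}=0$. □

### 4.3 Result

**Theorem 4.3.** *For every $n$ and every $\phi\in\Phi^n$ the following holds.*

*(i) For all $x\in\mathbb R^n_+$,*
$$\sum_{i,j=1}^nx_ix_j\phi_{ij}\ \ge\ \frac\pi2\Bigl(\sum_{i=1}^nx_i\Bigr)^2.\tag{3}$$

*(ii) The minimal zeros of $(\phi_{ij}-\frac\pi2)$ are the positive multiples of the vectors $e_i+e_j$ with $\phi_{ij}=0$. In particular, if all angles are positive, then (3) is strict for $x\ne0$.*

*(iii) The set $\Phi^n$ contains the segment from $\phi$ to the angle matrix of the identity, whose off-diagonal entries equal $\frac\pi2$.*

*Proof.* Part (i) is the copositivity of $\Theta$.

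If $\phi_{ij}=0$, then $e_i+e_j$ is a zero of $\Theta$. It is minimal because $\Theta$ has positive diagonal. By Lemma 4.2 there are no other minimal zeros, up to scaling. This proves (ii).

A point of the segment in (iii) has off-diagonal entries $\frac\pi2+\tau\Theta_{ij}$ with $\tau\in[0,1]$. The matrix of its negative cosines arises from $\sin[\tau\Theta]$ by raising the diagonal entries to 1. It is copositive by Lemma 4.1. □

The inequalities (3) are linear in the angles and need no assumption on the order or on the zeros. They can therefore be added to the linear relations by which candidate minimal zero support sets are screened in [12]. The choice $x=\mathbf 1$ gives
$$\sum_{i<j}(\pi-\phi_{ij})\le\frac{\pi n^2}{4}.\tag{4}$$
A matrix with unit diagonal and entries $\pm1$ is copositive exactly if its negative entries form a triangle-free graph [10]. For such matrices (4) is Mantel's bound on the number of edges. In particular, (4) is sharp for every even $n$.

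## 5 Classification

### 5.1 Flows

Let $v:(-1,1)\to\mathbb R$ be of class $C^1$. We say that *the flow of $v$ preserves copositivity* if, in every order, every solution $A:[0,s_1]\to\mathcal S^n$ of $A'=v[A]$ which has entries in $(-1,1)$ and starts in $\mathcal{COP}^n$ stays in $\mathcal{COP}^n$.

**Theorem 5.1.** *Let $v:(-1,1)\to\mathbb R$ be odd and of class $C^1$. The flow of $v$ preserves copositivity if and only if*
$$v(t)=a_1t+\sum_{k\ge1}a_{2k+1}t^{2k+1},\qquad |t|<1,$$
*with $a_1\in\mathbb R$ and $a_3,a_5,\ldots\ge0$.*

*Proof.* Let $v$ have this form. Let $B$ be copositive with entries in $(-1,1)$, and let $u$ be a zero of $B$ with support $I$. Then
$$u^Tv[B]u=\sum_{k\ge1}a_{2k+1}\,u_I^TB_I^{\circ(2k+1)}u_I\ge0$$
by Lemma 2.1 and the Schur product theorem. Hence Lemma 3.1 applies.

Now suppose that the flow preserves copositivity. Let $B$ be PSD with entries in $(-1,1)$, and let $Bx=0$. Choose a diagonal sign matrix $D$ with $u=Dx\ge0$, and let $A(s)$ be the solution starting at $DBD$. The function $u^TA(s)u$ vanishes at $s=0$ and is nonnegative for small $s>0$. Since $v$ is odd, differentiation gives
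$$x^Tv[B]x\ge0.\tag{5}$$

Let $C$ be the $3\times3$ matrix with unit diagonal and off-diagonal entries $-\frac12$. It is PSD and satisfies $C\mathbf 1=0$. Take any PSD matrix $P$ with entries in $(-1,1)$ and any real vector $z$, and apply (5) to $B=P\otimes C$ and $x=z\otimes\mathbf 1$. We obtain
$$3\,z^Tw[P]z\ge0,\qquad\text{where } w(t)=v(t)-2v(t/2).$$
By Theorem 2.2 we have $w(t)=\sum_kb_kt^k$ with $b_k\ge0$. The function $w$ is odd and $w'(0)=0$, so only odd $k\ge3$ occur. Finally,
$$v(t)-2^mv(2^{-m}t)=\sum_{j=0}^{m-1}2^jw(2^{-j}t).$$
As $m\to\infty$, this becomes
$$v(t)=v'(0)\,t+\sum_{k\ge3}\frac{b_k}{1-2^{1-k}}\,t^k.\qquad\square$$

### 5.2 Functions of subexponential growth

We now turn to preservers on the whole real line. The obstruction comes from random matrices which become copositive once their diagonal is of size $\log n$. The passage from a grid to the whole simplex in the next proof is Maurey's sampling argument [17].

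**Lemma 5.2.** *Let $b,c>0$ and $0<p<\frac b{b+c}$. Then there are a constant $C>0$ and, for all large $n$, matrices $G_n\in\mathcal S^n$ with the following properties.*

*(a) The diagonal of $G_n$ is zero and its other entries lie in $\{b,-c\}$.*

*(b) The proportion of off-diagonal entries equal to $-c$ tends to $p$ as $n\to\infty$.*

*(c) Replacing all diagonal entries of $G_n$ by a number $a\ge C\log n$ gives a copositive matrix.*

*Proof.* Put $\mu=(1-p)b-pc>0$ and $M=b+c$. Choose the entries above the diagonal independently, equal to $-c$ with probability $p$ and to $b$ otherwise. Let $W$ have zero diagonal and off-diagonal entries $(G_n)_{ij}-\mu$.

For fixed $y\in\Delta$ the quantity $y^TWy$ is a sum of independent centered variables. They range in intervals of lengths $2My_iy_j$, $i<j$, and the squares of these lengths sum to at most $2M^2\|y\|^4$. Hoeffding's inequality [14] gives
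$$\Pr\bigl(y^TWy\le-s\bigr)\le\exp\Bigl(-\frac{s^2}{M^2\|y\|^4}\Bigr),\qquad s>0.$$
The grid $\Delta_k=\{y\in\Delta\mid ky\in\mathbb Z^n\}$ has at most $n^k$ points. Hence, except with probability at most $\sum_{k\ge1}n^kn^{-2k}=\frac1{n-1}$, we have
$$y^TWy\ge-M\sqrt{2k\log n}\,\|y\|^2\qquad\text{for all }k\ge1,\ y\in\Delta_k.\tag{6}$$
By Chebyshev's inequality, the proportion in (b) is within $n^{-1/2}$ of $p$ with probability tending to 1. For large $n$ we fix an outcome with both properties.

Let $x\in\Delta$ and $k=\lceil2/\|x\|^2\rceil$. Then $2\le k\le3/\|x\|^2$ and $\frac1k\le\frac12\|x\|^2$. Draw $k$ indices independently from the distribution $x$, and let $y\in\Delta_k$ be their empirical distribution. Since $W$ has zero diagonal,
$$\mathbb E\,y^TWy=\bigl(1-\tfrac1k\bigr)x^TWx,\qquad \mathbb E\|y\|^2\le\|x\|^2+\tfrac1k\le\tfrac32\|x\|^2.$$
Taking expectations in (6) and using the arithmetic-geometric mean inequality, we find
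$$x^TWx\ge-3M\sqrt{6\log n}\,\|x\|\ge-\mu-\frac{14M^2\log n}{\mu}\|x\|^2.$$
Consequently
$$x^TG_nx+a\|x\|^2=x^TWx+\mu+(a-\mu)\|x\|^2\ge\Bigl(a-\mu-\frac{14M^2\log n}{\mu}\Bigr)\|x\|^2.$$
Thus (c) holds for $n\ge3$ with $C=\mu+14M^2/\mu$. □

**Theorem 5.3.** *Let $f:\mathbb R\to\mathbb R$ satisfy*
$$\liminf_{t\to+\infty}\frac{\log(1+|f(t)|)}{t}=0.\tag{7}$$
*Then $f$ is a preserver on $\mathbb R$ if and only if there exists $\lambda\ge0$ such that $f(t)\ge\lambda t$ for all $t\in\mathbb R$.*

*Proof.* The condition is sufficient, because $t\mapsto\lambda t$ is a preserver.

Let $f$ be a preserver. Matrices of order 1 show that $f\ge0$ on $[0,\infty)$. Fix $b,c,p$ and $C$ as in Lemma 5.2. By (7) we may let $a\to\infty$ along a sequence on which $\log(1+|f(a)|)=o(a)$. Put $n=\lfloor e^{a/C}\rfloor$, so that $f(a)/n\to0$.

Let $A$ be the matrix $G_n$ with its diagonal entries replaced by $a$. It is copositive, and therefore
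$$0\le\frac{\mathbf 1^Tf[A]\mathbf 1}{n^2}\longrightarrow(1-p)f(b)+pf(-c).$$
Letting $p\to\frac b{b+c}$, we obtain
$$f(-c)\ge-c\,\frac{f(b)}b\qquad\text{for all }b,c>0.$$
The claim follows with $\lambda=\inf_{b>0}f(b)/b$. □

No continuity or measurability of $f$ was used. The theorem also has consequences on bounded intervals.

**Corollary 5.4.** *For every odd $k\ge3$ there is a copositive matrix $A$ such that $A^{\circ k}$ is not copositive. Every non-zero odd preserver on $(-1,1)$ is a power series with nonnegative coefficients and a strictly positive linear coefficient.*

*Proof.* The inequality $t^k\ge\lambda t$ requires $\lambda\ge1$ at $t=-1$, and $\lambda\le0$ as $t\to0^+$. So the first claim follows from Theorem 5.3.

By Lemma 2.3, a non-zero odd preserver $f$ is a power series with nonnegative coefficients. Let $a_kt^k$ be its lowest non-zero term. For every copositive $A$ the matrix
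$$a_kA^{\circ k}=\lim_{\varepsilon\to0^+}\varepsilon^{-k}f[\varepsilon A]$$
is copositive. Hence $k=1$. □

### 5.3 Functions of arbitrary growth

We finally show that condition (7) cannot be dropped. We use the following consequence of a theorem of Erdős [6]. For all integers $k,s\ge2$ and every $\gamma>0$ there is an $N$ such that each subset of $\{1,\dots,N\}^k$ with at least $\gamma N^k$ elements contains a product $S_1\times\dots\times S_k$ with $|S_1|=\dots=|S_k|=s$.

**Lemma 5.5.** *Let $r\ge1$ and $\eta>0$. Let $f$ be a continuous preserver on $(-\infty,r]$ which is constant on $(-\infty,-1]$. Then $f+\eta$ extends to a continuous preserver on $(-\infty,r+1]$.*

*Proof.* Extend $f$ to $\mathbb R$ by the constant value $f(r)$. The extension is uniformly continuous, and $|f|\le F$ for some $F>0$. We choose constants in the following order.

- Choose $\varepsilon\in(0,1)$ such that $|f(t)-f(t')|\le\frac\eta3$ whenever $|t-t'|\le3\varepsilon$.
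- Choose integers $k,s\ge2$ with $\frac F{k-1}\le\frac\eta3$ and $\frac{r+1}s\le\varepsilon$, and put $\theta=\frac\eta{6F}$.
- Call $R\in\mathcal S^k$ a *pattern* if its diagonal entries equal $r+2\varepsilon$ and its other entries lie in $\varepsilon\mathbb Z\cap[-1,r+2]$. Let $Q$ be the number of patterns.
- Take $N$ from the theorem of Erdős with $\gamma=\theta/Q$, and put $\delta=\theta/(kN)^2$.

We claim that
$$g(t)=f(t)+\eta+\frac F\delta\,\min\Bigl(1,\frac{\max(t-r,0)}\varepsilon\Bigr)$$
is the required extension.

Let $A$ be copositive with entries at most $r+1$, and let $x\in\Delta$. Raising the entries below $-1$ to $-1$ keeps $A$ copositive and does not change $g[A]$. We may thus assume that all entries lie in $[-1,r+1]$. Let $i,j$ be independent random indices with distribution $x$. If $\Pr(A_{ij}>r+\varepsilon)>\delta$, then $x^Tg[A]x\ge-F+\eta+F>0$. It remains to show that
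$$\Pr(A_{ij}>r+\varepsilon)\le\delta\quad\Longrightarrow\quad x^Tf[A]x\ge-\eta.\tag{8}$$

To a tuple $(i_1,\dots,i_k)$ of indices we assign the pattern whose entry at $(\alpha,\beta)$, $\alpha\ne\beta$, is $A_{i_\alpha i_\beta}$ rounded up to a multiple of $\varepsilon$. Call a pattern *good* if it is copositive and all its entries are at most $r+2\varepsilon$.

*Step 1: a tuple of $k$ independent indices with distribution $x$ has a good pattern with probability at least $1-2\theta$.*

Draw independent indices $\xi_{\alpha,l}$ from $x$, for $1\le\alpha\le k$ and $1\le l\le N$. By the hypothesis in (8), with probability at least $1-\theta$ every two distinct draws index an entry of $A$ which is at most $r+\varepsilon$. Suppose that this event occurs, and consider the $N^k$ tuples $(\xi_{1,l_1},\dots,\xi_{k,l_k})$.

Let $R$ be a pattern shared by at least $\gamma N^k$ of these tuples. Its entries are at most $r+2\varepsilon$. By the choice of $N$, it is shared by all tuples with $(l_1,\dots,l_k)$ in some product $S_1\times\dots\times S_k$ of sets of size $s$. Put
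$$y^\alpha=\frac1s\sum_{l\in S_\alpha}e_{\xi_{\alpha,l}}.$$
The $k\times k$ matrix with entries $(y^\alpha)^TAy^\beta$ is copositive. Its off-diagonal entries are at most those of $R$, and its diagonal entries are at most $r+\varepsilon+\frac{r+1}s\le r+2\varepsilon$. Hence $R$ is good.

On the event under consideration, the patterns which are not good therefore account for a fraction at most $Q\gamma=\theta$ of the tuples. The overall expectation of this fraction is at most $2\theta$. Each of the $N^k$ tuples consists of $k$ independent draws from $x$, and Step 1 follows.

*Step 2: proof of (8).*

Let $(i_1,\dots,i_k)$ have a good pattern $R$. The matrix $R'=\frac r{r+2\varepsilon}R$ is copositive with entries in $[-1,r]$, so $\mathbf 1^Tf[R']\mathbf 1\ge0$. Moreover, $|R'_{\alpha\beta}-A_{i_\alpha i_\beta}|\le3\varepsilon$ for $\alpha\ne\beta$. It follows that
$$\frac1{k(k-1)}\sum_{\alpha\ne\beta}f(A_{i_\alpha i_\beta})\ge-\frac F{k-1}-\frac\eta3\ge-\frac{2\eta}3.$$
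For an arbitrary tuple the left-hand side is at least $-F$. For independent indices with distribution $x$ its expectation is $x^Tf[A]x$. Step 1 now gives
$$x^Tf[A]x\ge-\frac{2\eta}3-2\theta F=-\eta.\qquad\square$$

**Theorem 5.6.** *Let $f$ be a continuous preserver on $[-1,1]$ and let $\eta>0$. Then $f+\eta$ extends to a continuous preserver on $\mathbb R$. In particular, there are continuous preservers on $\mathbb R$ which majorize no function $\lambda t$.*

*Proof.* The function $f_1(t)=f(\max(t,-1))$ is a continuous preserver on $(-\infty,1]$. For $r=1,2,\dots$, Lemma 5.5 yields a continuous preserver $f_{r+1}$ on $(-\infty,r+1]$ which extends $f_r+2^{-r}\eta$. The pointwise limit $g$ of these functions equals $f_r+2^{1-r}\eta$ on $(-\infty,r]$ for every $r$. Hence $g$ is a continuous preserver on $\mathbb R$ and extends $f+\eta$.

By Theorem 3.4 and continuity we may take $f=\arcsin$. The inequality $g(t)\ge\lambda t$ at $t=-1$ and at $t=\frac12$ would give
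$$\frac\pi2-\eta\le\lambda\le\frac\pi3+2\eta.$$
This is impossible for $\eta<\frac\pi{18}$. □

## 6 Conclusion

The angle coordinates used in [11, 1] for orders 5 and 6 have a meaning in every order. Passing to the centered angles maps a normalized copositive matrix to a copositive matrix. It keeps the minimal zeros with support of cardinality 2 and removes all others. The resulting linear inequalities are necessary for copositivity. They are not sufficient, and they do not by themselves classify extreme rays.

The entrywise theory behind this differs from the semi-definite one. The odd powers $t^3,t^5,\dots$ are not preservers, yet together with the linear fields they generate all odd $C^1$ vector fields whose flows preserve copositivity. On the real line, a preserver which majorizes no linear function must grow at least exponentially, and such preservers exist.

We have not classified all preservers on a bounded interval. For odd functions, Theorems 3.4 and 5.1 supply large families and Corollary 5.4 gives a necessary condition, but a gap remains. For instance, we do not know whether $t+\varepsilon t^3$ is a preserver on $(-1,1)$ for some $\varepsilon>0$.

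The construction in Theorem 5.6 gives no useful bound on the growth. Is exponential growth already enough, and in particular, is $\sinh$ a preserver on $\mathbb R$?

Finally, for $n=3$ the right-hand side of (4) can be lowered to $2\pi$ by [1, Lemma 3.9]. Can it be lowered to $\pi\lfloor n^2/4\rfloor$ for every odd $n$?
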